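\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Est}{\mathcal{E}_{\sigma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bxi}{\bm{\xi}}

\title{A short proof of variance stability\\ for the rotationally symmetric Stein estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of high-order derivatives based on Gaussian smoothing can have unbounded variance at small step sizes.
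Fang, Wang, Zeng, and Zhou removed this instability by sampling at $n$ points of a complex circle of radius $\sigma$.
For a bounded, locally analytic function and a derivative of order at most $n$, they showed that the mean and the variance of their estimator approach their limits at the rate $\sigma^n$.
We give a short proof of this theorem.
The Schwarz lemma yields one deterministic inequality that holds for every value of the Gaussian vector, and the two assertions follow by taking its $L^1$ and $L^2$ norms.
No truncation or tail estimate is needed.
The resulting bounds have smaller constants and extend to every $\sigma>0$.
\end{abstract}

\section{Introduction}\label{sec_intro}

Training a physics-informed neural network~\cite{Raissi2019} requires many evaluations of its partial derivatives, which is expensive when their order or the dimension is large.
Stein's identity~\cite{Stein1981} replaces these derivatives by weighted averages of function values at Gaussian perturbations of size $\sigma$; see~\cite{He2023}.
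For a derivative of order $p$, the weight contains the factor $\sigma^{-p}$, and the variance may blow up as $\sigma\to0$.

Several constructions prevent this.
Jongeneel et al.~\cite{Jongeneel2024} use a complex step for gradients, and He et al.~\cite{He2023} use antithetic pairs for the Laplacian.
Fang et al.~\cite{Fang2026} handle all orders with their rotationally symmetric Stein estimator (RSSE), which averages over $n\ge p$ complex step sizes.
Their main result~\cite[Theorem~4.2]{Fang2026} bounds the bias, and the distance from the variance to a finite limit, by explicit multiples of $\sigma^n$.

The difficulty in that theorem is that the function is analytic only on a ball, which a Gaussian perturbation leaves with positive probability.
The proof in~\cite{Fang2026}, the only one we know of, restricts to the event that the perturbation stays in half of this ball, and applies Taylor's formula with integral remainder there.
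It controls the complementary event by the chi-square tail inequality of Laurent and Massart~\cite{Laurent2000}, converts the exponential tail into a power of $\sigma$, and carries this splitting through the first and second moments separately.

We show that the splitting is unnecessary.
While the sample points stay in the ball, the Schwarz lemma bounds the error of the rotational average by a monomial in the length of the perturbation.
Once they leave it, the same monomial exceeds the trivial bound on the error.
This has two consequences.
\begin{itemize}
  \item \textbf{One inequality for bias and variance.}
  Both estimates are read off from the pointwise bound~\eqref{eq_pointwise}.
  The only probabilistic inputs are Gaussian integration by parts and the finiteness of Gaussian moments.
  \item \textbf{Smaller constants and all step sizes.}
  Our bounds hold for every $\sigma>0$ and imply \cite[Theorem~4.2]{Fang2026} with its stated constants.
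\end{itemize}
The estimator, its leading term, and the theorem are due to~\cite{Fang2026}.
The tools from complex analysis are classical (see Remark~\ref{rmk_classical}).
Our contribution is the pointwise bound and the proof built on it.

Section~\ref{sec_prelim} collects the standard facts we need, and Section~\ref{sec_method} recalls the estimator.
Section~\ref{sec_thm} contains the proof, followed by a comparison of constants.
Section~\ref{sec_concl} gives a summary.

\section{Preliminaries}\label{sec_prelim}

We fix notation and record the facts on analytic functions and Hermite polynomials that enter the proof.

\subsection{Notation}

For $\alpha\in\mathbb{N}_0^d$, the symbols $|\alpha|$, $\alpha!$, $\bz^\alpha$, and $\partial^\alpha$ have their usual multi-index meanings.
The Euclidean norm of $\bz\in\CC^d$ is $|\bz|$, and $\bxi\sim\mathcal{N}(0,I_d)$.
For a complex random variable $Z$, put $\|Z\|_q:=\E[|Z|^q]^{1/q}$ and $\Var[Z]:=\|Z-\E[Z]\|_2^2$.

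\subsection{Cauchy's estimate and the Schwarz lemma}\label{sec_schwarz}

Let $f(z)=\sum_{m\ge0}a_mz^m$ be analytic on the disk $|z|<R$, with $|f|\le C$ there.
Cauchy's estimate states that $|a_m|\le CR^{-m}$ for all $m$.
The Schwarz lemma states that, if $a_0=\dots=a_{k-1}=0$, then
\begin{equation}\label{eq_schwarz}
  |f(z)|\le C\,(|z|/R)^k,\qquad |z|<R.
\end{equation}
To see this, apply the maximum modulus principle to $f(z)/z^k$ on $|z|\le s$ and let $s\uparrow R$.

\subsection{Hermite polynomials}

With $\rho$ the density of $\bxi$, the Hermite polynomials are $H_\alpha:=(-1)^{|\alpha|}\rho^{-1}\partial^\alpha\rho$.
For any polynomial $P$, integrating by parts $|\alpha|$ times gives
\begin{equation}\label{eq_ibp}
  \E[H_\alpha(\bxi)P(\bxi)]=\E[\partial^\alpha P(\bxi)].
\end{equation}

\section{Method}\label{sec_method}

We now recall the construction of~\cite{Fang2026}.
From here on, fix a point $\bx\in\R^d$, a multi-index $\alpha$ of order $p:=|\alpha|\ge1$, and an integer $n\ge p$.
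Put $n':=p+n$ and $\omega:=\exp(2\pi\mathrm{i}/n)$.

\subsection{Basic expansion}

Suppose that $u:\CC^d\to\CC$ is analytic on $D_r:=\{\bx+\bz:\bz\in\CC^d,\ |\bz|<r\}$.
For $\bv\in\R^d\setminus\{0\}$, the function $z\mapsto u(\bx+z\bv)$ is analytic on the disk $|z|<r/|\bv|$, with Taylor series
\begin{equation}\label{eq_taylor}
  u(\bx+z\bv)=u(\bx)+\sum_{m=1}^\infty z^mT_m(\bv),
  \qquad
  T_m(\bv):=\sum_{|\beta|=m}\frac{\bv^\beta}{\beta!}\,\partial^\beta u(\bx).
\end{equation}
The average $\frac1n\sum_{j=1}^n\omega^{j(m-p)}$ is $1$ if $m\equiv p\pmod n$ and $0$ otherwise.
Since $1\le p\le n$, the positive integers in this residue class are $p,p+n,p+2n,\dots$.
On the same disk, therefore,
\begin{equation}\label{eq_filter}
  \frac1n\sum_{j=1}^n\omega^{-jp}\bigl(u(\bx+\omega^jz\bv)-u(\bx)\bigr)
  =\sum_{k=0}^\infty z^{p+kn}\,T_{p+kn}(\bv).
\end{equation}

\subsection{RSSE}

The RSSE of $\partial^\alpha u(\bx)$ with step size $\sigma>0$, and its leading term, are
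\begin{equation}\label{eq_rsse}
  \Est:=\frac{H_\alpha(\bxi)}{n\sigma^p}\sum_{j=1}^n\omega^{-jp}\bigl(u(\bx+\sigma\omega^j\bxi)-u(\bx)\bigr),
  \qquad
  Y:=H_\alpha(\bxi)\,T_p(\bxi).
\end{equation}
In \cite[(3.11)]{Fang2026}, the estimator $\Est$ is written $\mathcal{E}^\alpha[u](\bx;\bxi)$.

\begin{remark}[Connection to classical arguments]\label{rmk_classical}
Identity~\eqref{eq_filter} is the aliasing formula of numerical differentiation on a circle~\cite{Lyness1967,Bornemann2011}.
If $|u|\le M$, the customary estimate (compare \cite[Sec.~2]{Trefethen2014}) bounds its terms with $k\ge1$ one at a time and gives $Mt^{n'}/(1-t^n)$, where $t=|z||\bv|/r<1$.
This bound is singular at $t=1$, so it cannot be integrated over Gaussian directions.
We use the Schwarz lemma to remove the denominator.
Combining that lemma with an average over roots of unity is an old device, attributed to F.~Wiener in connection with Bohr's theorem on power series~\cite{Bohr1914,Boas1997}.
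\end{remark}

\section{Theoretical properties}\label{sec_thm}

Our hypothesis is \cite[Assumption~4.1]{Fang2026}, except that $u$ need not be real on $\R^d$.

\begin{assumption}\label{assu_main}
There are $M<\infty$ and $r>0$ such that the Borel function $u:\CC^d\to\CC$ satisfies $|u|\le M$ everywhere and is analytic on $D_r$.
\end{assumption}

The bounds are expressed through the constants
\begin{equation}\label{eq_B}
  B_q:=3Mr^{-n'}\,\bigl\|H_\alpha(\bxi)\,|\bxi|^{n'}\bigr\|_q,\qquad q=1,2.
\end{equation}
These constants and $\|Y\|_2$ do not depend on $\sigma$, and they are finite because $\bxi$ has moments of all orders.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{assu_main} hold and let $n\ge p$.
Then, for every $\sigma>0$,
\begin{align}
  \bigl|\E[\Est]-\partial^\alpha u(\bx)\bigr|&\le B_1\,\sigma^n,\label{eq_mean}\\
  \bigl|\Var[\Est]-\Var[Y]\bigr|&\le\bigl(2\|Y\|_2B_2+\sigma^nB_2^2\bigr)\,\sigma^n.\label{eq_var}
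\end{align}
\end{theorem}

\begin{proof}
We first bound $\Est-Y$ pointwise and then take norms.

\medskip\noindent\textbf{(i) Pointwise bound.}
Fix $\bv\in\R^d\setminus\{0\}$, let $R:=r/|\bv|$, and define
\[
  F(z):=\frac1n\sum_{j=1}^n\omega^{-jp}\bigl(u(\bx+\omega^jz\bv)-u(\bx)\bigr)-z^pT_p(\bv),\qquad z\in\CC.
\]
Cauchy's estimate for~\eqref{eq_taylor} gives $|T_p(\bv)|\le MR^{-p}$, and hence
\begin{equation}\label{eq_trivial}
  |F(z)|\le 2M+M\,(|z|/R)^p,\qquad z\in\CC.
\end{equation}
We claim that
\begin{equation}\label{eq_key}
  |F(z)|\le 3M\,(|z|/R)^{n'},\qquad z\in\CC.
\end{equation}
For $|z|\ge R$, this is immediate from~\eqref{eq_trivial}.
On the disk $|z|<R$, the function $F$ is analytic, is bounded by $3M$ by~\eqref{eq_trivial}, and has no Taylor terms of degree below $n'$ by~\eqref{eq_filter}.
There the claim is the Schwarz lemma~\eqref{eq_schwarz}.

When $\bxi=\bv$, we have $\Est-Y=\sigma^{-p}H_\alpha(\bv)F(\sigma)$, and when $\bxi=0$, we have $\Est=Y=0$.
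Thus, for every value of $\bxi$,
\begin{equation}\label{eq_pointwise}
  |\Est-Y|\le 3Mr^{-n'}\,|H_\alpha(\bxi)|\,|\bxi|^{n'}\,\sigma^n.
\end{equation}
In particular, $\|\Est-Y\|_q\le B_q\sigma^n$ for $q=1,2$.

\medskip\noindent\textbf{(ii) Bound on the bias.}
The polynomial $\partial^\alpha T_p$ is the constant $\partial^\alpha u(\bx)$, so $\E[Y]=\partial^\alpha u(\bx)$ by~\eqref{eq_ibp}.
Now~\eqref{eq_mean} follows from $|\E[\Est]-\E[Y]|\le\|\Est-Y\|_1$.

\medskip\noindent\textbf{(iii) Bound on the variance.}
Let $a$ and $b$ be the standard deviations of $\Est$ and $Y$.
The triangle inequality in $L^2$ gives $|a-b|\le\Var[\Est-Y]^{1/2}\le B_2\sigma^n$.
Since $b\le\|Y\|_2$ and $|a^2-b^2|\le 2b\,|a-b|+|a-b|^2$, we obtain~\eqref{eq_var}.
\end{proof}

It remains to check that nothing is lost in the constants.
The theorem in~\cite{Fang2026} concerns step sizes below
$\bar\sigma:=r\min\{1/(8\sqrt d),\,1/(4\sqrt{2p+n})\}$.
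With
\[
  L_q:=M(2/r)^{n'}\,\|H_\alpha(\bxi)\|_{2q}\,\bigl\||\bxi|^{n'}\bigr\|_{2q},
  \qquad
  \tau:=\bar\sigma^{-n}\exp\bigl(-r^2/(32\bar\sigma^2)\bigr),
\]
its constants \cite[(4.19) and (4.28)]{Fang2026} read
\begin{align*}
  C_{\mathrm E}&=L_1+\tau\bigl(2M\bar\sigma^{-p}\|H_\alpha(\bxi)\|_2+\|Y\|_2\bigr),\\
  C_{\mathrm V}&=2\|Y\|_2L_2+\bar\sigma^nL_2^2
   +\tau\bigl(4M^2\bar\sigma^{-2p}\|H_\alpha(\bxi)\|_4^2+\|Y\|_4^2\bigr)
   +2|\partial^\alpha u(\bx)|\,C_{\mathrm E}+\bar\sigma^nC_{\mathrm E}^2.
\end{align*}

\begin{corollary}[Theorem~4.2 of~\cite{Fang2026}]\label{cor_fang}
Let Assumption~\ref{assu_main} hold, let $n\ge p$, and let $0<\sigma<\bar\sigma$. Then
\[
  \bigl|\E[\Est]-\partial^\alpha u(\bx)\bigr|\le C_{\mathrm E}\,\sigma^n,
  \qquad
  \bigl|\Var[\Est]-\Var[Y]\bigr|\le C_{\mathrm V}\,\sigma^n.
\]
\end{corollary}

\begin{proof}
As $n'\ge2$, we have $3\le2^{n'}$, so $B_q\le L_q$ by the Cauchy--Schwarz inequality.
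The coefficient of $\sigma^n$ in~\eqref{eq_mean} is therefore at most the first term of $C_{\mathrm E}$, and the one in~\eqref{eq_var} is at most the sum of the first two terms of $C_{\mathrm V}$.
All other terms are nonnegative.
\end{proof}

\begin{remark}[Closed-form constants]\label{rmk_closed}
Let $N:=d+n'$.
Fang et al.\ also state the majorants
\begin{equation}\label{eq_old}
  \frac{3M(\alpha!)^{1/2}}{p!}\,(4N)^{2n'}r^{-n'}
  \qquad\text{and}\qquad
  \frac{23M^2\alpha!}{(p!)^2}\,(3456N^4)^{n'}r^{-(2p+n)}
\end{equation}
for $C_{\mathrm E}$ and $C_{\mathrm V}$.
On the larger range $0<\sigma\le r$, the coefficients of $\sigma^n$ in~\eqref{eq_mean} and~\eqref{eq_var} are at most
\begin{equation}\label{eq_new}
  3M(\alpha!)^{1/2}\,(4N)^{n'/2}r^{-n'}
  \qquad\text{and}\qquad
  15M^2\alpha!\,(4N)^{n'}r^{-(2p+n)},
\end{equation}
respectively.
These improve on~\eqref{eq_old}, because $p!\le N^p\le N^{n'/2}$.

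To verify~\eqref{eq_new}, let $\bm\eta$ be an independent copy of $\bxi$.
Comparing Taylor coefficients in $\bt$ in $\rho(\bv-\bt)/\rho(\bv)=\E[\exp(\bt^\top(\bv+\mathrm{i}\bm\eta))]$ gives the classical formula $H_\alpha(\bv)=\E[(\bv+\mathrm{i}\bm\eta)^\alpha]$.
By Jensen's inequality and the formula for chi-square moments,
\[
  \E[H_\alpha(\bxi)^4]\le\prod_{i=1}^d\E\bigl[(\xi_i^2+\eta_i^2)^{2\alpha_i}\bigr]
  =\prod_{i=1}^d4^{\alpha_i}(2\alpha_i)!\le16^p(\alpha!)^2\le 2^{2n'}(\alpha!)^2.
\]
For integers $1\le k\le n'$, the inequality of arithmetic and geometric means gives
\[
  \E\bigl[|\bxi|^{4k}\bigr]=\prod_{i=0}^{2k-1}(d+2i)\le(d+2k-1)^{2k}\le(2N)^{2n'}.
\]
Hence $\|H_\alpha(\bxi)|\bxi|^k\|_2\le W:=(\alpha!)^{1/2}(4N)^{n'/2}$ by the Cauchy--Schwarz inequality.
Taking $k=n'$ gives $B_1\le B_2\le3MWr^{-n'}$.
Taking $k=p$ and using $|T_p(\bxi)|\le M(|\bxi|/r)^p$ gives $\|Y\|_2\le MWr^{-p}$.
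Substituting these bounds and $\sigma\le r$ yields~\eqref{eq_new}, with $15=6+9$.
\end{remark}

\begin{remark}[Polynomial growth]
Theorem~\ref{thm_main} remains true if the condition $|u|\le M$ is weakened to $|u(\bx+\bz)|\le M\max\{1,|\bz|/r\}^{n'}$ for all $\bz\in\CC^d$.
Nothing changes in step~(i) for $|z|<R$.
For $t:=|z|/R\ge1$, we have $|F(z)|\le Mt^{n'}+M+Mt^p\le3Mt^{n'}$, which is again~\eqref{eq_key}.
\end{remark}

\section{Conclusion}\label{sec_concl}

The bias and variance bounds for the RSSE both come from the deterministic inequality~\eqref{eq_key}.
It is the Schwarz lemma inside the disk of analyticity and the triangle inequality outside.
Since it holds on the whole plane, it can be integrated against the Gaussian law directly.
This recovers the theorem of Fang et al.\ with smaller constants, and shows that the estimator is within $B_2\sigma^n$ of its leading term in $L^2$ at every step size.

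\begin{thebibliography}{99}

\bibitem{Boas1997}
H.~P. Boas and D.~Khavinson,
\emph{Bohr's power series theorem in several variables},
Proc. Amer. Math. Soc., 125 (1997), pp.~2975--2979.

\bibitem{Bohr1914}
H.~Bohr,
\emph{A theorem concerning power series},
Proc. London Math. Soc. (2), 13 (1914), pp.~1--5.

\bibitem{Bornemann2011}
F.~Bornemann,
\emph{Accuracy and stability of computing high-order derivatives of analytic functions by Cauchy integrals},
Found. Comput. Math., 11 (2011), pp.~1--63.

\bibitem{Fang2026}
S.~Fang, X.~Wang, H.~Zeng, and T.~Zhou,
\emph{Variance stable Gaussian smoothing estimator for arbitrary high-order derivatives},
arXiv:2611.19909, 2026.

\bibitem{He2023}
D.~He, S.~Li, W.~Shi, X.~Gao, J.~Zhang, J.~Bian, L.~Wang, and T.-Y. Liu,
\emph{Learning physics-informed neural networks without stacked back-propagation},
in Proceedings of the 26th International Conference on Artificial Intelligence and Statistics, 2023.

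\bibitem{Jongeneel2024}
W.~Jongeneel, M.-C. Yue, and D.~Kuhn,
\emph{Small errors in random zeroth-order optimization are imaginary},
SIAM J. Optim., 34 (2024); arXiv:2103.05478.

\bibitem{Laurent2000}
B.~Laurent and P.~Massart,
\emph{Adaptive estimation of a quadratic functional by model selection},
Ann. Statist., 28 (2000), pp.~1302--1338.

\bibitem{Lyness1967}
J.~N. Lyness and C.~B. Moler,
\emph{Numerical differentiation of analytic functions},
SIAM J. Numer. Anal., 4 (1967), pp.~202--210.

\bibitem{Raissi2019}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis,
\emph{Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations},
J. Comput. Phys., 378 (2019), pp.~686--707.

\bibitem{Stein1981}
C.~M. Stein,
\emph{Estimation of the mean of a multivariate normal distribution},
Ann. Statist., 9 (1981), pp.~1135--1151.

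\bibitem{Trefethen2014}
L.~N. Trefethen and J.~A.~C. Weideman,
\emph{The exponentially convergent trapezoidal rule},
SIAM Rev., 56 (2014), pp.~385--458.

\end{thebibliography}

\end{document}
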